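# Tight Limits for Robust Fair Clustering with Several Uncertain Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair $k$-center clustering when group memberships are noisy and every cluster must stay fair for all labelings in an uncertainty set. Duppala, Luque, Dickerson and Esmaeili gave a $3$-approximation with fairness violation $2/M$, where $M$ is the total noise budget. Their guarantee extends, with violation $O(1/M)$, to any fixed number of protected attributes. We show that with three attributes this violation is optimal up to a constant: any ratio below $4$ is NP-hard even if violation $1/(40M)$ is allowed. If no violation is allowed, two attributes suffice for the same hardness. Both bounds hold for every fixed noise level per group. We match them with a $4$-approximation that has no violation, provided the noise parameters exceed a constant times the number of attributes. For one attribute the algorithm also applies, and a two-color example shows that its relaxation cannot give a better ratio.

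## 1 Introduction

Clustering is often used to divide people into cohorts that are then treated differently. A common safeguard is to require that each demographic group form a prescribed share of every cluster (Chierichetti et al., 2017; Bercea et al., 2019; Bera et al., 2019). This safeguard depends on group labels, which may be misreported or merely predicted.

Duppala et al. (2024) therefore ask for clusters that remain fair however a bounded number of labels is changed. Their algorithm comes within a factor $3$ of the best such clustering. It does not quite meet the constraints, since a proportion may be off by $2/M$, where $M$ is the number of labels that may be wrong. Can this violation be reduced, and what does it cost to remove it?

Their model has a feature that makes this question different from its noiseless counterpart. Each robust cluster holds a reserve large enough to absorb the entire noise budget. A union of two clusters holds two reserves and needs only one, so the spare reserve can pay for rounding errors. A lower bound must therefore prevent an algorithm from collecting spare reserves, even when the noise is large and a small fraction of one would suffice.

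We show that this can be prevented below ratio $4$ and cannot be prevented at ratio $4$. The hardness results use several protected attributes, such as sex and age bracket, as in Bera et al. (2019).

**Outline and Contributions:** Section 2 reviews related work, and Sections 3 and 4 define the problem. Section 5 establishes the results below, where $\Delta$ is the number of attributes and $m$ is the noise per group. The proofs are in Appendix B.

| Setting | Ratio | Violation | Result |
|---|---|---|---|
| any $\Delta$ | $3$ | $O(\Delta/M)$ | achievable by the method of Duppala et al. (Proposition 5.1) |
| $\Delta\ge3$, any fixed $m\ge1$ | below $4$ | $1/(40M)$ | NP-hard (Theorem 5.1) |
| $\Delta\ge2$, any fixed $m\ge1$ | below $4$ | $0$ | NP-hard (Theorem 5.2) |
| $m\ge256(\Delta+1)$, or $\Delta=1$ and $m\ge128$ | $4$ | $0$ | achievable (Theorem 5.3) |
| $\Delta=1$, two colors, any $m\ge1$ | below $4$ | $1/(1440M)$ | impossible relative to the LP (Theorem 5.4) |

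The last row is an integrality gap. We do not prove NP-hardness below ratio $4$ for a single attribute, and that case remains open.

## 2 Additional Related Work

For known labels, Bercea et al. (2019) and Bera et al. (2019) obtain constant ratios with a small additive violation. We use their rounding procedures, as well as their idea of moving whole fair clusters to new centers. Esmaeili et al. (2020) and Chhabra et al. (2023) study other models of unreliable labels.

The lower bounds we know of concern noiseless problems. Ahmadian et al. (2019) rule out ratios below $2$ for $k$-center with caps on group proportions. Bercea et al. (2019) rule out ratios below $3$ for fair assignment to given centers. Bandyapadhyay et al. (2024) show that pairwise fair $k$-median with overlapping groups is hard to approximate within $n^{1-\epsilon}$. Thejaswi (2026) proves hardness for a different fairness notion, in which the quotas apply to the centers. None of these reductions has to deal with spare reserves.

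Our algorithm begins with a greedy choice of balls in a threshold graph, in the tradition of Hochbaum and Shmoys (1986). Requiring each center to collect a minimum weight resembles the $r$-gather problem of Aggarwal et al. (2006).

## 3 Preliminaries and the Previous Guarantee

Let $\mathcal P$ be a set of $n$ points with a metric $d$. A solution consists of at most $k$ centers $S\subseteq\mathcal P$ and an assignment $\phi:\mathcal P\to S$. Its cost is $\max_v d(v,\phi(v))$.

In the model of Duppala et al. (2024), a labeling partitions $\mathcal P$ into groups $\mathcal P_h$. Group $h$ has proportion bounds $0<l_h\le u_h<1$ and integer noise parameters $m_h^+,m_h^-$. These satisfy $m_h^+\le\sum_{g\ne h}m_g^-$ and $m_h^-\le\sum_{g\ne h}m_g^+$. The *uncertainty set* consists of all relabelings in which each group $h$ gains at most $m_h^+$ points and loses at most $m_h^-$. The noise is *uniform* if all parameters equal one number $m$.

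A nonempty set $C$ is *$\lambda$-fair* if, under every such relabeling, each group $h$ forms a fraction of $C$ in $[l_h-\lambda,u_h+\lambda]$. A solution is *$\lambda$-violating* if all its nonempty clusters are $\lambda$-fair. For $\lambda=0$ we say *robust fair*. Approximation ratios are measured against the least cost $R^*$ of a robust fair solution, which is assumed to exist. The algorithm RobustAlg of Duppala et al. has ratio $3$ and violation $2/\sum_h m_h^-$.

## 4 Problem Statement for Several Attributes

We allow $\Delta$ attributes. Each attribute is a labeling as above, with its own groups, bounds and uncertainty set. A set is $\lambda$-fair if it is $\lambda$-fair for every attribute. Let $M$ be the largest value of $\sum_h m_h^-$ over the attributes, and assume $M>0$. The case $\Delta=1$ is the original problem.

Write $C_h=C\cap\mathcal P_h$. We work throughout with the inequalities

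$$
|C_h|-m_h^-\ \ge\ (l_h-\lambda)|C|,\qquad |C_h|+m_h^+\ \le\ (u_h+\lambda)|C|. \tag{1}
$$

If they hold for all groups, then $C$ is clearly $\lambda$-fair. Conversely, every cluster of a robust fair solution satisfies them with $\lambda=0$ (Duppala et al., 2024, Lemma 5.1, applied to each attribute). Fact A.2 gives the converse that we need for general $\lambda$.

## 5 Lower Bounds, Algorithm and Theoretical Analysis

We begin with a relaxation. For a radius $R$, the program $\mathrm{LP}(R)$ has a weight $y_i$ for each possible center $i\in\mathcal P$ and assignment variables $x_{i,v}$:

$$
\sum_i x_{i,v}=1,\qquad 0\le x_{i,v}\le y_i,\qquad \sum_i y_i\le k,\qquad x_{i,v}=0\ \text{ if } d(i,v)>R,
$$

$$
l_h\sum_v x_{i,v}+m_h^-y_i\ \le\ \sum_{v\in\mathcal P_h}x_{i,v}\ \le\ u_h\sum_v x_{i,v}-m_h^+y_i\qquad\text{for all } i,h. \tag{2}
$$

It is feasible for $R\ge R^*$. Constraint (2) is homogeneous, so it survives when fractional clusters are split or combined. A center that collects weight $Y$ thus holds $Y$ reserves. Collecting weight $1$ at each center is the method of Duppala et al., and it gives the following baseline.

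**Proposition 5.1.** *For every $\Delta$ there is a polynomial-time $3$-approximation with violation $8(\Delta+1)/M$.*

### 5.1 Hardness Below Ratio 4

Our main result shows that, for fixed $\Delta\ge3$, only the constant in this violation can be improved. This remains so when the ratio is relaxed to anything below $4$.

**Theorem 5.1.** *Fix $\Delta\ge3$ and $m\ge1$. For instances with $\Delta$ attributes and uniform noise $m$, it is NP-hard to distinguish between the following cases.*

1. *There is a robust fair solution of cost $1$.*
2. *No solution of cost less than $4$ is $\frac1{40M}$-violating, even with any number of centers.*

**Theorem 5.2.** *Fix $\Delta\ge2$ and $m\ge1$. The same holds with "robust fair" in place of "$\frac1{40M}$-violating".*

In both theorems the number of groups is part of the input. The proofs place the points on a spider, that is, a root with many legs of length $4$. Below cost $4$ every leg needs its own cluster, so only the few reserves located at the root are spare.

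Each leg represents a set of a Set Cover instance and holds a bundle of points that the root lacks. The difficulty is to stop a leg from giving up a small part of its bundle, since a fractional cover would then suffice. With three attributes, we arrange the first two labels of the useful points in a cycle. A cluster without spare reserve must contain this cycle entirely or not at all. With two attributes, we instead fix the size of almost every cluster and leave it almost no substitutes for its bundle.

### 5.2 A Matching Algorithm: GatherAlg

Let $G$ join points at distance at most $R$, and let $\mathrm{Ball}(v,t)$ be the set of vertices within $t$ hops of $v$. Write $y(A)=\sum_{i\in A}y_i$. Every solution of $\mathrm{LP}(R)$ has $y(\mathrm{Ball}(v,1))\ge1$ for all $v$.

We say that $c$ *covers* $i$ if $\mathrm{Ball}(i,1)\subseteq\mathrm{Ball}(c,4)$. The fractional cluster of $i$ can then be moved to $c$ at cost at most $4R$. The next lemma collects strictly more than one reserve at every center.

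**Lemma 5.1.** *Let $G$ be a connected graph of diameter at least $3$. Let $y\ge0$ satisfy $y(\mathrm{Ball}(v,1))\ge1$ for all $v$. In polynomial time one can choose centers and split each vertex fractionally among centers that cover it, so that each center receives weight at least $65/64$.*

**Algorithm GatherAlg**

1. Find the least pairwise distance $R$ for which $\mathrm{LP}(R)$ is feasible, and solve it.
2. Make each component of $G$ of diameter at most $2$ a single cluster.
3. In every other component, apply Lemma 5.1 and move the fractional clusters along with their weights.
4. Round the resulting assignment using Fact A.3.

**Theorem 5.3.** *Suppose all noise parameters are at least $256(\Delta+1)$, or $\Delta=1$ and all are at least $128$. Then GatherAlg returns a robust fair solution of cost at most $4R\le4R^*$ in polynomial time.*

**Corollary 5.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $\Delta\ge2$ and uniform noise $m\ge256(\Delta+1)$. The best polynomial-time ratio without violation is exactly $4$. If $\Delta\ge3$, the best violation is $\Theta(1/M)$ for every ratio in $[3,4)$, and it is $0$ at ratio $4$.*

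### 5.3 Failure of the Relaxation with One Attribute

In the original model we obtain an unconditional bound for algorithms that are analyzed against $\mathrm{LP}(R)$.

**Theorem 5.4.** *For every $m\ge1$ there is an instance with one attribute, two groups and uniform noise $m$ on which $\mathrm{LP}(1)$ is feasible, yet no solution of cost less than $4$ is $\frac1{1440M}$-violating.*

Thus the integrality gap for one attribute and uniform noise $m\ge128$ is exactly $4$.

The example also applies to RobustAlg. The proof of Proposition 5.1 shows that its feasibility test succeeds whenever $\mathrm{LP}(R)$ is feasible, so here it returns cost at most $3$. Its violation is therefore $\Omega(1/M)$, however it rounds within that radius.

## A Useful Facts

**Fact A.1.** *A disjoint union of $\lambda$-fair sets is $\lambda$-fair.*

*Proof.* Under any labeling, a proportion in the union is a weighted average of the proportions in the parts. ∎

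**Fact A.2.** *Under uniform noise $m$, a $\lambda$-fair set satisfies the first inequality of (1) whenever $l_h>\lambda$, and the second whenever $u_h+\lambda<1$.*

*Proof.* Relabel $\min\{m,|C_h|\}$ points of $C_h$. If $l_h>\lambda$, the resulting proportion of $h$ must be positive. So exactly $m$ points were relabeled, and the first inequality follows. For the second, relabel $\min\{m,|C\setminus C_h|\}$ points of $C$ into group $h$ and argue in the same way. ∎

**Fact A.3** (Bercea et al., 2019, Lemma 8; Bera et al., 2019, proof of Theorem 7; arXiv numbering). *A fractional assignment of points to centers can be rounded in polynomial time to an integral assignment within its support. The size of each cluster, and its count of each group, changes by at most $\rho$. Here $\rho=1$ if $\Delta=1$, and $\rho=2\Delta+2$ otherwise.*

**Fact A.4** (Bellare et al., 1993). *Fix a constant $g\ge1$. Given sets $E_1,\dots,E_L\subseteq[N]$ and an integer $1\le\kappa\le L$, it is NP-hard to distinguish whether $\kappa$ of the sets cover $[N]$ or every cover has more than $g\kappa$ sets.*

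## B Omitted Proofs

### B.1 Spider Instances

Take a root with $L$ legs, each a path of four unit edges. The points consist of *cores* $K_1,\dots,K_L$, *bundles* $D_1,\dots,D_L$, and a *pool*. They are placed as follows.

| Location | Points |
|---|---|
| root | all pool points except the ports |
| leg $j$, depth 1 | one pool point, called port $j$ |
| leg $j$, depth 2 | the bundle $D_j$ |
| leg $j$, depth 3 | one point of $K_j$, called its anchor |
| leg $j$, depth 4 | the rest of $K_j$, called tip $j$ |

The distance between two distinct points is the larger of $1$ and their distance in the tree. This is a metric.

**Lemma B.1.** *A $\lambda$-violating solution of cost less than $4$, with any number of centers, yields a partition $C^0,C^1,\dots,C^L$ of $\mathcal P$ with two properties. Every nonempty part is $\lambda$-fair, and $C^j$ contains tip $j$ for each $j\ge1$.*

*Proof.* Let $C^j$ be the union of the clusters centered on leg $j$, and let $C^0$ be the union of those centered at the root. Tip $j$ is at distance at least $4$ from every point off leg $j$. Now apply Fact A.1. ∎

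**The common template.** Both reductions start from Fact A.4 with $g=58m$, and set

$$k=L+\kappa+1,\qquad W=2(m+1)(L+1)^2 .$$

The last attribute includes a group for each element $e\in[N]$ and a *blank* group. To *erase* a point is to change its last label to blank.

The pool consists of $\kappa+1$ copies $B_0,\dots,B_\kappa$ of a labeled set $B$. In $B_0$ we erase $W$ points of each element. The ports are points of $B_0$ that were already blank, and all anchors are blank.

All sets $K_j\cup D_j$ will have the same size $s$. Any bound that we do not specify is $l_h=1/(4s)$ or $u_h=1-1/(4s)$. These default bounds satisfy (1) for every set of at most $4s$ points that has at least $m+1$ points of each group.

**Lemma B.2.** *Suppose that $B$, $K_j$ and $K_j\cup D_j$ are robust fair for all $j$. Suppose also that $B\cup D_j$ is robust fair after erasing, in $B$, $W$ points of each element of any subset of $E_j$. If $\kappa$ sets cover $[N]$, there is a robust fair solution of cost $1$.*

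*Proof.* Let $E_{j_1},\dots,E_{j_\kappa}$ be a cover with distinct indices. For each element $e$, choose $i$ with $e\in E_{j_i}$. Exchange the $W$ erased $e$-points of $B_0$ with their counterparts in $B_i$. Afterwards $B_0$ is an intact copy of $B$ that still contains the ports.

Assign $B_0$ to a point at the root. For each $i\ge1$, assign $B_i\cup D_{j_i}$ to port $j_i$, and assign $K_{j_i}$ to its anchor. On every other leg, assign $K_j\cup D_j$ to the anchor. This uses $k$ centers. ∎

By Fact A.1, an instance is feasible exactly when $\mathcal P$ is robust fair. This is easy to test, so the reductions need not guarantee feasibility when there is no small cover.

Duplicating an attribute changes neither $M$ nor the fair sets. It therefore suffices to treat $\Delta=3$ in Theorem 5.1 and $\Delta=2$ in Theorem 5.2. We write $\deg(e)$ for the number of sets containing $e$.

### B.2 Proof of Theorem 5.1

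**Construction.** Put

$$w=8m,\qquad Q=(2N+1)W,\qquad T=LQ,\qquad s=(w+1)T .$$

Each of the first two attributes has $T$ groups, indexed by $[T]$. The *type* of a point is the pair of its first two labels. The third attribute has the element groups, the blank group, and a group $\star$. Split $[T]$ into intervals $I_1,\dots,I_L$ of length $Q$, and let $\pi$ shift each interval cyclically by one.

- The set $B$ has $w$ points of type $(t,t)$ for each $t\in[T]$. Among them are $wW+m$ points of each element and $m+1$ points of $\star$. The rest, at least $W$ points, are blank.
- Every core is a copy of $B$.
- The bundle $D_j$ has one point of type $(t,\pi(t))$ for each $t\in I_j$. We call these $Q$ points *cycle $j$*. It also has one blank point of type $(t,t)$ for each $t\notin I_j$.
- Cycle $j$ has $W$ points of $\star$, $2W$ points of each $e\in E_j$, and $W$ points of each $e\notin E_j$. Its other points are blank.

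All groups of the first two attributes have bounds $l=7/(8T)$ and $u=9/(8T)$. We also set $l_e=W/T$ for each element and $u_\star=(W+2m+1)/s$.

The instance has polynomial size, with

$$n=Ls+(\kappa+1)wT,\qquad M=mT .$$

Let $\lambda=1/(40M)$, and note that $\lambda s<1$.

**A small cover gives cost 1.** The sets in Lemma B.2 are of two kinds.

| Size | Each group of attributes 1 and 2 | Each element | Group $\star$ |
|---|---|---|---|
| $wT$ | $w$ | $wW+m$ | $m+1$ |
| $(w+1)T$ | $w+1$ | at least $(w+1)W+m$ | $W+m+1$ |

Both kinds satisfy (1) with no violation. For the first two attributes, use $w-m=7w/8$ and $w+m=9w/8$. For $\star$ in the first row, use $W\ge2m+1$. The other bounds are immediate, so Lemma B.2 applies.

**Cost below 4 gives a small cover.** We first show that small clusters cannot break a cycle.

**Claim B.1.** *If $C$ is $\lambda$-fair and $|C|<(w+2)T$, then $T$ divides $|C|$, and $C$ contains each cycle entirely or not at all.*

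*Proof.* By Fact A.2, the $2T$ group counts of $C$ in the first two attributes lie in one interval. Its length is

$$
\Big(\frac1{4T}+2\lambda\Big)|C|-2m\ <\ \frac{8m+2}{4}+\frac{8m+2}{20m}-2m\ \le\ 1 .
$$

These integers are therefore equal, and $T$ divides $|C|$.

Now compare the two counts of the label $\pi(t)$. Points with two equal labels contribute equally to both. Hence $C$ contains the unique point of type $(t,\pi(t))$ exactly when it contains the unique point of type $(\pi(t),\pi^2(t))$. Following the cycle proves the claim. ∎

Take a $\lambda$-violating solution of cost less than $4$, and its partition from Lemma B.1. Call a part $C^j$ with $j\ge1$ *large* if $|C^j|\ge(w+2)T$. Otherwise call it *loaded* if it contains a cycle, and *bare* if it does not.

Each of these parts contains a tip of $wT-1$ points. By Claim B.1, a bare part has at least $wT$ points and no cycle point, and a loaded part has exactly $s$ points. Let there be $a$ bare parts and $b$ large parts.

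*Few parts are bare.* Suppose $a\ge\kappa+2$. Let $U$ be the union of all parts that are not bare, including $C^0$. Then

$$|U|\le n-awT\le(L-\tfrac12)s .$$

The set $U$ is $\lambda$-fair and contains every cycle, so

$$LW\le|U_\star|\le(u_\star+\lambda)|U|\le(W+2m+2)(L-\tfrac12).$$

This is impossible because $W\ge4(m+1)L$. Hence $a\le\kappa+1$.

*Few parts are large.* Counting points gives $n\ge Ls-aT+bT$. Thus $b\le a+w(\kappa+1)$.

Let $J$ be the set of indices of cycles that do not lie in a loaded part. Each of the $L-a-b$ loaded parts contains a cycle, so

$$|J|\le a+b\le(w+2)(\kappa+1)\le20m\kappa .$$

*The sets indexed by $J$ form a cover.* Fix an element $e$, and define the additive function $\sigma(C)=|C_e|-W|C|/T$. An intact copy of $B$ has $\sigma=m$. The bundle $D_j$ has $\sigma=W$ if $e\in E_j$, and $\sigma=0$ otherwise. Accounting for the erased points,

$$\sigma(\mathcal P)=m(L+\kappa+1)+W\deg(e)-W .$$

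Every part $C$ has $\sigma(C)\ge-\lambda|C|$. Consider a loaded part with $r\ge1$ cycles, of which $r'$ belong to sets containing $e$. It has

$$\sigma\ge(wW+m)+(r+r')W-(w+1)W\ge r'W .$$

If no set indexed by $J$ contains $e$, summing over the parts gives $\sigma(\mathcal P)\ge W\deg(e)-\lambda n$. It follows that

$$W\le m(L+\kappa+1)+\lambda n\le(m+1)(2L+1),$$

which is false. So there is a cover with at most $20m\kappa$ sets, and Fact A.4 completes the proof. ∎

### B.3 Proof of Theorem 5.2

**Construction.** Put

$$Q=NW+1,\qquad T=4L(Q+2m+2)^2,\qquad s=(m+1)T+L(Q+m+1).$$

The first attribute has $T$ *common* groups and $L$ *private* groups $p_1,\dots,p_L$. The second has the element groups, the blank group, and two groups $X$ and $Y$. The counts and the bounds are as follows.

| | $K_j$ | $D_j$ | $B$ | Bound |
|---|---|---|---|---|
| size | $s-Q$ | $Q$ | $3s$ | |
| each common group | $m+1$ | $0$ | $3m+3$ or $3m+4$ | $u=\frac{2m+1}{s-Q}$ |
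| $p_j$ | $m+1$ | $Q$ | $m+1$ | $u=\frac{Q+2m+1}{s-Q}$ |
| $p_i$ for $i\ne j$ | $Q+m+1$ | $0$ | $m+1$ | $u=\frac{Q+2m+1}{s-Q}$ |
| element $e$ | $W+m$ | $W$ if $e\in E_j$, else $0$ | $3W+m+1$ | $l=W/s$ |
| $X$ | $m+1$ | $1$ | $m+1$ | $u=(2m+2)/s$ |
| $Y$ | $m+1$ | $0$ | $m+4$ | $l=1/s$ |

The common counts of $B$ can be chosen to give size $3s$, because $3L(Q+m+1)\le T$. All remaining second labels are blank. Within each set the two labels are paired arbitrarily. Each anchor is a blank point of a common group.

The choice of $T$ leaves room for all these labels and for the ports. It also ensures

$$Q(Q+2m+2)<s,\qquad WQ\le s,\qquad (2m+2)(Q+1)\le s/2. \tag{3}$$

**A small cover gives cost 1.** We check (1) for the sets in Lemma B.2.

- At any size at least $s-Q$, the upper bounds allow $m+1$ points of each common group and $Q+m+1$ of each private group. By (3), they also allow $m+1$ points of $X$.
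- At size at least $s$, they allow $m+2$ points of $X$.
- At size at least $3s$, they allow $5m+3\ge3m+4$ points of each common group.
- At size at most $s$, the lower bounds are met by $W+m$ points of each element and $m+1$ of $Y$.
- At size at most $3s+Q$, they are met by $3W+m+1$ points of each element and $m+4$ of $Y$, again by (3).

So Lemma B.2 applies.

**Cost below 4 gives a small cover.** Take a robust fair solution of cost less than $4$, and its partition from Lemma B.1. By Fact A.2, all nonempty parts satisfy (1) with $\lambda=0$. Let

$$J=\{j\ge1:|C^j|\ne s\}.$$

*Few parts have more than $s$ points.* Such a part $C^j$ needs at least $m+2$ points of $Y$. The $Y$-points of each core lie in its own tip, so $C^j$ must contain one from the pool. There are therefore at most $(m+4)(\kappa+1)$ such parts.

*Few parts have fewer than $s$ points.* Let $\tau(C)=(2m+2)|C|/s-|C_X|$. Every nonempty part has $\tau\ge m$. Each set $K_j\cup D_j$ has $\tau=m$, so

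$$\tau(\mathcal P)\le Lm+6(m+1)(\kappa+1).$$

Suppose $j\ge1$ and $|C^j|<s$. Then (1) gives $|C^j_X|\le m+1$. Also $|C^j|\ge s-Q-1$, so (3) gives $\tau(C^j)\ge m+\frac12$. There are therefore at most $12(m+1)(\kappa+1)$ such parts. In total,

$$|J|\le(13m+16)(\kappa+1)\le58m\kappa .$$

*The other parts keep most of their bundles.* Let $j\in[L]\setminus J$. By (1) and (3), $C^j$ has at most $m+1$ points of each common group and at most $Q+m+1$ of each private group. These limits sum to $s$, so all of them are attained.

In particular, $C^j$ has $Q+m+1$ points of $p_j$. The private points of the other cores lie in their own tips. Hence these points come from $K_j$, $D_j$ and the pool. It follows that $C^j$ misses at most $(m+1)(\kappa+1)$ points of $D_j$.

*The sets indexed by $J$ form a cover.* Fix $e$, and let $\sigma(C)=|C_e|-W|C|/s$. Every part has $\sigma\ge0$, and

$$\sigma(\mathcal P)=Lm+W\deg(e)+(m+1)(\kappa+1)-W .$$

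If $e\in E_j$ and $j\notin J$, the previous step gives $\sigma(C^j)\ge W-(m+1)(\kappa+1)$. So if no set indexed by $J$ contains $e$, summing over the parts yields

$$W\le Lm+(L+1)(m+1)(\kappa+1)<2(m+1)(L+1)^2=W .$$

This contradiction and Fact A.4 complete the proof. ∎

### B.4 Proof of Lemma 5.1

We open centers in four phases. A center covers every vertex within $3$ hops of it. If a vertex is opened twice, it keeps the weight from both openings.

**Phase 1.** Start with $\Gamma=\emptyset$. While some vertex $c$ has $y(\mathrm{Ball}(c,2)\setminus\Gamma)\ge5/4$, open $c$, give it this set, and add the set to $\Gamma$.

The set $\Gamma$ is now fixed. Put $F_v=\mathrm{Ball}(v,1)\setminus\Gamma$. Call $v$ *heavy* if $y(\mathrm{Ball}(v,1)\cap\Gamma)\ge1/6$, and *light* otherwise. A light vertex has $y(F_v)>5/6$.

**Claim B.2.** *Being within $2$ hops in $G$ is an equivalence relation on the light vertices.*

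*Proof.* If $a$ and $b$ are within $2$ hops, then $F_a\cup F_b$ lies in one ball of radius $2$. Since Phase 1 has ended, $y(F_a\cup F_b)<5/4$.

Let $a,b,c$ be light, with $b$ within $2$ hops of both $a$ and $c$. If $a$ and $c$ are at least $3$ hops apart, then $F_a\cap F_c=\emptyset$. Counting the contribution of each vertex then gives

$$\tfrac52>y(F_a\cup F_b)+y(F_b\cup F_c)\ge y(F_a)+y(F_b)+y(F_c)>\tfrac52,$$

a contradiction. ∎

We use three properties of the resulting classes:

- Any two vertices of a class are within $2$ hops.
- The sets $F_v$ for vertices of different classes are disjoint.
- A vertex outside a class but adjacent to it is heavy.

Call a vertex *far* if it is at least $4$ hops from every center opened so far. A far vertex $v$ has $\mathrm{Ball}(v,1)\cap\Gamma=\emptyset$. It is therefore light, and $y(F_v)\ge1$.

A heavy center $a$ *borrows* by taking a $3/32$ fraction of each vertex of $\mathrm{Ball}(a,1)\cap\Gamma$ from the Phase 1 centers. This gives it weight at least $\frac3{32}\cdot\frac16=\frac1{64}$.

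**Phase 2.** While some far vertex $v$ has a heavy neighbor $a$, open $a$, give it $F_v$, and let it borrow. It receives weight at least $65/64$.

The vertex $a$ is at least $3$ hops from all earlier centers. So the balls $\mathrm{Ball}(a,1)$ of this phase are pairwise disjoint. Moreover, the class of $v$ lies within $3$ hops of $a$, so it no longer contains a far vertex.

From now on, "far" refers to the end of Phase 2. Call a class *active* if it contains a far vertex. A far vertex $v$ in a class $Z$ has no heavy neighbor, so $\mathrm{Ball}(v,1)\subseteq Z$.

For each active class $Z$, fix a far vertex $v_Z\in Z$ and an edge $b_Za_Z$ with $b_Z\in Z$ and $a_Z\notin Z$. Such an edge exists because $G$ is connected and has diameter at least $3$. The vertex $a_Z$ is heavy. Every vertex of $\mathrm{Ball}(a_Z,1)$ is within $4$ hops of all of $Z$. Consequently,

$$\text{every vertex of }\mathrm{Ball}(a_Z,1)\text{ covers all far vertices of }Z. \tag{4}$$

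**Phase 3.** While some vertex $c$ lies in $\mathrm{Ball}(a_Z,1)\cap\mathrm{Ball}(a_{Z'},1)$ for distinct active classes $Z,Z'$, open $c$. Give it $F_{b_Z}\cup F_{b_{Z'}}$, and deactivate both classes. This set lies within $3$ hops of $c$ and has weight more than $5/3$.

**Phase 4.** For each class $Z$ that is still active, open $a_Z$, give it $F_{v_Z}$, and let it borrow. The set $F_{v_Z}\subseteq Z$ lies within $3$ hops of $a_Z$, and $a_Z$ receives weight at least $65/64$. The balls $\mathrm{Ball}(a_Z,1)$ of this phase are pairwise disjoint, because Phase 3 has ended.

**Accounting.** Each class supplies at most one set $F_v$ in Phases 2 to 4, so no weight outside $\Gamma$ is used twice. A vertex of $\Gamma$ is borrowed from at most once in Phase 2 and at most once in Phase 4. Each Phase 1 center therefore keeps weight at least

$$\Big(1-\frac{6}{32}\Big)\cdot\frac54=\frac{65}{64}.$$

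Vertices that are not far are covered by the centers of Phases 1 and 2. Far vertices are covered by (4). Finally, give each unassigned vertex to any center that covers it. ∎

### B.5 Proofs of Proposition 5.1 and Theorem 5.3

Let $(x,y)$ solve $\mathrm{LP}(R)$. Suppose a fraction $z_{i,c}$ of each vertex $i$ is given to center $c$, where $\sum_c z_{i,c}=1$. Define

$$x'_{c,v}=\sum_i z_{i,c}x_{i,v},\qquad Y_c=\sum_i z_{i,c}y_i .$$

Then $x'$ is a fractional assignment, and $(x',Y)$ satisfies (2). After rounding by Fact A.3, the cluster $C$ of center $c$ satisfies

$$|C_h|-l_h|C|\ge Y_cm_h^--2\rho,\qquad u_h|C|-|C_h|\ge Y_cm_h^+-2\rho. \tag{5}$$

*Proof of Proposition 5.1.* Following Duppala et al., choose a maximal set of centers at pairwise distance more than $2R$. Give each vertex to its nearest center. Each center $c$ receives all of $\mathrm{Ball}(c,1)$, so $Y_c\ge1$, and there are at most $k$ centers. The assignment $x'$ uses only distances up to $3R$. For $\Delta=1$, it is thus a solution of the assignment LP tested by RobustAlg.

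Take the least feasible $R$, so that the cost is at most $3R^*$. Summing the lower bounds in (2) over one attribute shows that each fractional cluster has size at least $M$. If $M\ge2\rho$, each rounded cluster has size at least $M/2$. By (5) and (1), the violation is then at most $4\rho/M\le8(\Delta+1)/M$. If $M<2\rho$, this bound exceeds $1$ and holds trivially. ∎

*Proof of Theorem 5.3.* The LP assigns no point outside its component of $G$, and each component has weight at least $1$. Summing (2) over a component shows that the component is robust fair. This justifies Step 2, whose clusters have cost at most $2R$.

In the other components, Lemma 5.1 gives $Y_c\ge65/64$. Every noise parameter is at least $128\rho$, so $Y_cm_h^\pm-2\rho\ge m_h^\pm$. Thus (5) implies (1) with $\lambda=0$.

If $x'_{c,v}>0$, then $v\in\mathrm{Ball}(i,1)$ for some $i$ covered by $c$. Hence $d(c,v)\le4R$. Finally, every center accounts for weight at least $1$, so there are at most $k$ centers. ∎

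### B.6 Proof of Theorem 5.4

The groups are red and blue, so $M=2m$. Let $f(C)$ be the number of red points of $C$ minus the number of blue points. Put

$$q=12m,\qquad L=4q,\qquad s=30q,\qquad k=L+3 .$$

We use the spider layout of Section B.1 with the following sets.

- Each core has $s$ points and $f=2m$.
- Each bundle has $q$ red points. It has $q+1$ blue points on odd legs and $q$ on even legs.
- The pool consists of three sets. The set $A_1$ has $q+2m$ red points. The set $A_2$ has $2m$ red and $q$ blue points. The set $A_3$ has $L+2m$ red and $L$ blue points, and its blue points are the ports.

Set $l_{\rm red}=1-u_{\rm blue}=\frac12-\frac1{4s}$ and $l_{\rm blue}=1-u_{\rm red}=1/n$. A fractional cluster $C$ of weight $y$ then satisfies (2) provided that its blue mass is at least $(m+1)y$ and

$$f(C)\ge2my-\frac{|C|}{2s}.$$

**$\mathrm{LP}(1)$ is feasible.** Give weight $1$ to a point at the root, and assign $A_3$ to it.

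Give each port weight $\delta=1/(2q)$. An odd port takes a $\delta$ fraction of $A_1$ and of $q$ blue points of its bundle. An even port takes a $\delta$ fraction of $A_2$ and of the $q$ red points of its bundle. There are $2q$ ports of each parity, so $A_1$ and $A_2$ are fully assigned. Each port has $f=2m\delta$ and blue mass $q\delta$.

Give each anchor weight $1$, and assign to it its core and the rest of its bundle. Its fractional cluster has size at least $s$ and $f=2m-\frac12$. All constraints hold, and the total weight is $1+2+L=k$.

**Cost below 4 forces a violation.** Let $\lambda=1/(8s)=1/(1440M)$. Suppose there is a $\lambda$-violating solution of cost less than $4$, and take its partition from Lemma B.1. Let $t_j$ be the number of points of $C^j$ outside the tips. Then

$$\sum_{j=0}^L t_j=8q^2+16q+6m\le10q^2 .$$

By Fact A.2, every nonempty part $C$ has $f(C)\ge2m-3|C|/(4s)$. For $j\ge1$ this gives

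$$f(C^j)>2m-\frac34-\frac{3t_j}{4s}.$$

If $t_j<s/3$, integrality yields $f(C^j)\ge2m$. If $t_j\ge s/3$, the right side is at least $2m-3t_j/s$. So $f(C^j)\ge2m-3t_j/s$ in both cases. Also $f(C^0)\ge-3t_0/s$. Summing over the parts,

$$f(\mathcal P)\ge2mL-\frac{30q^2}{s}=2mL-q .$$

Direct counting, however, gives $f(\mathcal P)=2mL-2q+6m=2mL-\frac32q$. This is a contradiction. ∎
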